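\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\eps}{\epsilon}
\newcommand{\tail}{\bar\Phi}

\title{Sharp Sample--Approximation Trade-offs for Robustly Learning\\ Halfspaces and Monotone Single-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

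\begin{document}
\maketitle

\begin{abstract}
We study how closely a polynomial-time learner with $d^{\theta}$ samples can compete with the best halfspace on $\R^d$, under Gaussian inputs and adversarial label noise. For every $\theta\ge1$, we give an algorithm whose approximation ratio and additive error are matched, constants included, by statistical query and low-degree lower bounds. The optimal ratio is a step function of $\theta$. It is about $2.092$ for $1\le\theta<3/2$ and about $1.664$ for $3/2\le\theta<5/2$. Error $(1+\mu)\opt+\eps$ takes $d^{(\pi/8+o(1))/\mu^2}$ samples, and error $\opt+\beta$ takes $d^{(\pi/32+o(1))/\beta^2}$. The same trade-off holds for single-index models with an unknown bounded monotone link under the absolute loss. Earlier bounds left a constant unspecified in either the ratio or the exponent. We reduce learning, with arbitrarily small loss, to a moment problem on the real line, which we analyze by stopping a Brownian motion.
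\end{abstract}

\section{Introduction}

Halfspaces, the functions $x\mapsto\one\{w\cdot x\ge t\}$, are the standard test case for noise-tolerant learning. Their real-valued counterparts are monotone single-index models (SIMs) $x\mapsto\sigma(w\cdot x)$, where both the direction $w$ and the nondecreasing link $\sigma$ are unknown. In the agnostic model the labels are arbitrary, and the learner is compared with the best function in the class.

\begin{problem}[Robustly Learning Halfspaces and Monotone SIMs]\label{prob}
Let $\D$ be a distribution of $(x,y)\in\R^d\times[0,1]$ with $x\sim\cN(0,I)$, and let $\cL(h)=\E|h(x)-y|$. Let $\opt$ be the infimum of $\cL$ over the functions $\sigma(w\cdot x)$ with $\|w\|=1$ and $\sigma:\R\to[0,1]$ nondecreasing. Given $C\ge1$, $\beta\ge0$, $\eps>0$ and i.i.d.\ samples from $\D$, output $h:\R^d\to[0,1]$ with $\cL(h)\le C\cdot\opt+\beta+\eps$.
\end{problem}

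For $y\in\{0,1\}$ this is agnostic learning of general halfspaces. Indeed, the loss of $\sigma(w\cdot x)$ is then the average misclassification probability of its superlevel sets, which are halfspaces or constants.

Without a limit on time, $O(d/\eps^2)$ samples suffice to learn halfspaces with $C=1$ and $\beta=0$. Efficient algorithms do worse. With nearly linear sample size they reach an unspecified constant $C$ \cite{ABL17,DKTZ22}. Ratio $1+\mu$ is known with $d^{\poly(1/\mu)}$ samples \cite{Dan15,DIKM26}. Error $\opt+\beta$ costs $d^{\Theta(1/\beta^2)}$, where the lower bound is for statistical query (SQ) algorithms \cite{KKMS08,DKN10,DKPZ21}. These results do not identify the best guarantee at any given sample size, which leaves the following question.
\begin{center}
\emph{What are the best approximation ratio and additive error\\ that an efficient learner can achieve with $d^{\theta}$ samples?}
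\end{center}

We show that the answer is determined by a problem in one dimension. Let $u\sim\cN(0,1)$, and let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials.

\begin{definition}[Admissible Guarantees]\label{def:adm}
A function $g:\R\to[0,1]$ is \emph{$k$-flat} if $\E[g(u)h_j(u)]=0$ for $1\le j\le k$. Write
\[
m(g)=\min\{\E g,\,1-\E g\},\qquad \eta(g,s)=\E\,|g(u)-\one\{u\ge s\}| .
\]
A pair $C\ge1$, $\beta\ge0$ is \emph{$k$-admissible} if $m(g)\le C\eta(g,s)+\beta$ for all $k$-flat $g$ and all $s\in[-\infty,\infty]$. Let $C_k$ be the least $C$ for which $(C,0)$ is $k$-admissible, and $\beta_k$ the least $\beta$ for which $(1,\beta)$ is.
\end{definition}

If $g(u)$ is the probability of label $1$, then $m(g)$ is the error of the best constant and $\eta(g,s)$ is the error of a threshold.

\begin{theorem}[Algorithm]\label{thm:alg}
Fix $k\ge2$, a $k$-admissible pair $(C,\beta)$, and $\alpha>0$. There is an algorithm that draws $\widetilde O(d^{k/2})\,\poly(1/\eps)$ samples, runs in time $\poly(d,1/\eps)$, and with probability at least $9/10$ outputs $h$ with
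\[
\cL(h)\le(1+\alpha)(C\cdot\opt+\beta)+\eps .
\]
The degrees of the polynomials depend only on $k,C,\alpha$. If the labels are binary, so is $h$.
\end{theorem}

\begin{theorem}[Lower Bound; see Theorem~\ref{thm:lb}]\label{thm:lbinf}
If $(C,\beta)$ is not $k$-admissible, then for some constant $\eps>0$, Problem~\ref{prob} requires $d^{(k+1)/2-o(1)}$ samples in the SQ and low-degree models, even with binary labels.
\end{theorem}

Thus $C_{\lfloor2\theta\rfloor}$ and $\beta_{\lfloor2\theta\rfloor}$ are the exact thresholds at sample size $\widetilde O(d^\theta)$. To evaluate them, define
\[
\delta_k=\min_{\deg P\le k}\E\,|\sign(u)-P(u)| .
\]

\begin{theorem}[The Constants]\label{thm:values}
For every $k\ge2$ we have $\beta_k=\delta_k/2$ and $C_k\ge1/(1-\delta_k)$. Moreover, $C_k=1/(1-\delta_k)$ for $k\in\{2,3,4\}$ and for all sufficiently large $k$.
\end{theorem}

\begin{center}
\begin{tabular}{ccc}
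Sample exponent & Optimal ratio & Optimal additive error\\ \hline
$1\le\theta<3/2$ & $\approx2.092$ & $\approx0.261$\\
$3/2\le\theta<5/2$ & $\approx1.664$ & $\approx0.200$\\
$\theta\to\infty$ & $1+(1+o(1))\sqrt{\pi/(8\theta)}$ & $(1+o(1))\sqrt{\pi/(32\theta)}$
\end{tabular}
\end{center}

The last row uses the known asymptotics $\delta_k\sim\sqrt{\pi/(4k)}$ (Fact~\ref{fact:ganz}). Solving it for $\theta$ gives the following.

\begin{corollary}
As $\mu,\beta\to0$, error $(1+\mu)\opt+\eps$ has sample exponent $(\pi/8+o(1))/\mu^2$, and error $\opt+\beta$ has sample exponent $(\pi/32+o(1))/\beta^2$. These exponents are attained in polynomial time for fixed $\mu,\beta$, and are optimal in the SQ and low-degree models.
\end{corollary}

The results have three limitations. The lower bounds concern restricted models, so they are evidence of hardness; we also do not claim that our algorithm has an SQ implementation with matching tolerance. Our hypothesis is a step function of one projection, and it need not be monotone. Finally, for the finitely many $k$ left out of Theorem~\ref{thm:values}, the optimal ratio is still $C_k$, but we have not proved the closed form.

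\medskip\noindent\textbf{Comparison to Prior Work.}
Constant-factor learners were given in \cite{ABL17} for homogeneous halfspaces and in \cite{DKS18,DKTZ22} for general ones. Daniely \cite{Dan15} obtained ratio $1+\mu$ for homogeneous halfspaces on the sphere, with exponent $O(\log^3(1/\mu)/\mu^2)$. A proper scheme appears in \cite{DKKTZ21}, and \cite{DIKM26} handles Boolean functions of general halfspaces. For additive error, the exponent $O(1/\beta^2)$ comes from $L_1$ polynomial regression \cite{KKMS08,DKN10}; see \cite{PSW26,TV26} for recent extensions. Regression of degree $k$ fits $\Theta(d^k)$ coefficients. We obtain the same error $\opt+\delta_k/2$, up to arbitrarily small slack, from about $d^{k/2}$ samples.

The work \cite{DIKZ25} characterizes robust learning of multi-index models through conditional moments. Its bounds match up to constant factors in the exponent and $O(\opt)$ in the error, and its running time is exponential in $\poly(1/\eps)$. Sharp exponents of the form $k/2$ are known for recovering the hidden directions of well-specified models \cite{DPLB24,DLB25}. With adversarial noise, \cite{WZDD24} obtains a constant factor from about $d^{\lceil k/2\rceil}$ samples, for a known link of information exponent $k$. For unknown monotone links, \cite{WZDD25} obtains a constant factor from about $d^2$ samples. The last two results concern the square loss and are not subsumed by ours.

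\subsection{Technical Overview}

A $k$-flat function planted along a random direction is hard to distinguish from independent labels, so an efficient learner cannot beat the best constant on it. This gives the lower bound by the method of \cite{DKS17,DKPZ21}. The main task is to show that there is no other obstruction.

\paragraph{Reduction to a Single Cell}
Given a direction $w$, we cut space into bands of $w\cdot x$ and cut the label into levels. Each resulting cell is a halfspace problem on $w^\perp$. If the best band-wise predictor violates an admissible guarantee, then cells carrying a constant share of its error violate it too. Such a cell is far from $k$-flat along the missing component of the target direction. We show that one of its first $k$ Hermite tensors has \emph{constant} correlation with that component, however rare the minority label is.

\paragraph{A Short Random Walk}
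We extract a few candidate directions from the tensor by multiplying two independent empirical unfoldings. This is a decoupled form of the spectral U-statistic of \cite{DLB25}, and we analyze it for arbitrary labels. We cannot tell which cell, degree, eigenvector and sign are correct, so we guess. Only $O(\log(1/\eps))$ correct steps are needed, so polynomially many restarts suffice. Spectral steps built from band-wise moments, with random signs and geometrically shrinking step sizes, are due to \cite{WZDD25}, who use first moments. Our walk follows their scheme.

\paragraph{The Unbiased Threshold Is the Hardest}
Cells contain thresholds of every bias, even when the target has none. To compare them, we write a centered Gaussian as a shifted Gaussian times an independent random factor. Multiplication preserves both the degree of a polynomial and the location of the jump of $\sign$. Hence no threshold is harder to approximate than the unbiased one. This determines $\beta_k$. For $C_k$ we also need a separate estimate for thresholds in the tail.

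\section{Notation and Preliminaries}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\varphi$ for the standard normal density, and $\tail(s)=\Pr[u\ge s]$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. In Section~\ref{sec:alg} and the appendix, implicit constants may depend on $k,C,\alpha$.

The normalized Hermite tensor $H_j(x)$ satisfies $\langle H_j(x),v^{\otimes j}\rangle=h_j(v\cdot x)$ for unit $v$. For Gaussian $x$ and $j\ge1$, it has mean zero and
\begin{equation}\label{eq:herm}
\E\langle H_j(x),S\rangle^2\le\|S\|_F^2\qquad\text{for every tensor $S$ of order $j$.}
\end{equation}
We identify such tensors with $d\times d^{j-1}$ matrices.

\subsection{Polynomials and Moments}

\begin{fact}[Hypercontractivity; see \cite{OD14}]\label{fact:hyp}
A polynomial $P$ of degree $j$ in Gaussian variables satisfies $\|P\|_{L_q}\le q^{j/2}\|P\|_{L_2}$ for all $q\ge2$.
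\end{fact}

\begin{fact}[\cite{Gan02,Vaa85}]\label{fact:ganz}
$\lim_{k\to\infty}\sqrt k\,\delta_k=\sqrt\pi/2$.
\end{fact}

This is Ganzburg's limit theorem applied to $\sign$. It states that $2\sqrt k\,\min_{\deg P\le k}\int|\sign-P|\,e^{-t^2}dt$ tends to the $L_1(\R)$ distance from $\sign$ to the entire functions of exponential type $1$. That distance is $\pi$ \cite{Vaa85}. The same combination is used in \cite{DKPZ21}.

\begin{fact}[Chebyshev--Markov--Stieltjes; {\cite[Section 2.5]{Akh65}}]\label{fact:cms}
Let $K_n(t)=\sum_{j=0}^nh_j(t)^2$. If $U$ has the same first $2n$ moments as $\cN(0,1)$, then $|\Pr[U\ge t]-\tail(t)|\le1/K_n(t)$ for all $t$.
\end{fact}

Mehler's formula gives $\sum_jz^jh_j(t)^2=(1-z^2)^{-1/2}e^{t^2z/(1+z)}$. By Karamata's Tauberian theorem, for fixed $t$,
\begin{equation}\label{eq:K}
K_n(t)\sim e^{t^2/2}\sqrt{2n/\pi}\qquad(n\to\infty).
\end{equation}

\section{Robustly Learning with Any Admissible Guarantee}\label{sec:alg}

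Fix a $k$-admissible pair $(C,\beta)$. We may assume $\alpha,\eps\le1$ and $d\ge2$. We prove Theorem~\ref{thm:alg} with $1+3\alpha$ in place of $1+\alpha$, which is equivalent.

Let $N=\lceil19C/\eps\rceil$, and partition $\R$ into intervals $I_1,\dots,I_N$ of Gaussian measure $1/N$. Put
\[
\ell_i=\one\{y\ge i/N\}\quad(i\in[N]),\qquad \bar y=\frac1N\sum_i\ell_i ,
\]
so that $|y-\bar y|\le1/N$. For a unit vector $w$, let $\mathcal H_w$ be the set of functions that take values in $\{0,1/N,\dots,1\}$ and are constant on each band $\{w\cdot x\in I_b\}$. The constants $\rho,c_1\in(0,1)$ below come from Proposition~\ref{prop:spec}.

\begin{algorithm}[h]
\caption{Main Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\Delta_t=\sqrt2\,(1-\rho^2/4)^{t/2}$ and $T=\lceil8\rho^{-2}\ln(2N)\rceil$.
\FOR{each of $\lceil10(2/c_1)^T\rceil$ independent runs}
\STATE Let $w_0$ be the first coordinate vector, with a random sign.
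\FOR{$t=0,\dots,T-1$}
\STATE With probability $1/2$ set $q=0$. Otherwise get $q$ from Algorithm~\ref{alg:spec} on input $w_t$.
\STATE Let $w_{t+1}$ be the normalization of $w_t+(\rho\Delta_t/2)\,q$.
\ENDFOR
\ENDFOR
\STATE Let $W$ be the set of all iterates. On fresh samples, return a minimizer of the empirical mean of $|h(x)-\bar y|$ over $\bigcup_{w\in W}\mathcal H_w$.
\end{algorithmic}
\end{algorithm}

Section~\ref{sec:cells} reduces the problem to a single cell. Section~\ref{sec:spec} finds a direction inside that cell, and Section~\ref{sec:proof} analyzes the walk.

\subsection{Bands, Levels and Cells}\label{sec:cells}

Fix $f(x)=\sigma(w^*\cdot x)$ with $\cL(f)\le\opt+1/N$. For a unit vector $w$, the \emph{cell} $(b,i)$ is the law of $(x^\perp,\ell_i)$ given $w\cdot x\in I_b$, where $x^\perp$ is the projection of $x$ on $w^\perp$. In every cell, $x^\perp$ is a standard Gaussian on $w^\perp$. Define
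\[
m_{b,i}=\min_{a\in\{0,1\}}\Pr[\ell_i=a\mid w\cdot x\in I_b],\qquad
\bar m(w)=\frac1{N^2}\sum_{b,i}m_{b,i},\qquad \eta_0=\opt+\frac4N .
\]
Call $w$ \emph{good} if $\bar m(w)\le(1+3\alpha)(C\eta_0+\beta)$.

\begin{lemma}[Discretization]\label{lem:disc}
Let $w$ be a unit vector.
\begin{enumerate}
\item Some $h\in\mathcal H_w$ has $\E|h-\bar y|\le\bar m(w)$.
\item If $\|w-w^*\|\le1/N$, then $w$ is good.
\item Suppose $w^*=w\cos\vartheta+v\sin\vartheta$, with $v\perp w$ a unit vector and $0<\vartheta\le\pi/2$. Then there are $s_{b,i}\in[-\infty,\infty]$ such that the errors $\eta_{b,i}=\Pr[\ell_i\ne\one\{v\cdot x\ge s_{b,i}\}\mid w\cdot x\in I_b]$ have average at most $\eta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, on each band let $h$ be the average over $i$ of the more likely value of $\ell_i$, and apply the triangle inequality.

By monotonicity, $f_i=\one\{f\ge i/N\}$ equals $\one\{w^*\cdot x\ge t_i\}$ almost surely, for some $t_i\in[-\infty,\infty]$. At most $N|f(x)-y|+1$ indices $i$ have $f_i\ne\ell_i$. Hence
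\begin{equation}\label{eq:levels}
\frac1N\sum_i\Pr[f_i\ne\ell_i]\le\opt+\frac2N .
\end{equation}
Fix points $z_b\in I_b$. A monotone Boolean function of $z$ is constant on all intervals $I_b$ but at most one. So replacing a Gaussian $z\in I_b$ by $z_b$ changes its value with probability at most $1/N$.

For part 3, apply this to $z=w\cdot x\mapsto f_i$, for each fixed value of $v\cdot x$. With $s_{b,i}=(t_i-z_b\cos\vartheta)/\sin\vartheta$, the average error is at most $\opt+3/N$.

For part 2, let $\vartheta$ be the angle between $w$ and $w^*$. As $w'$ travels around a great circle, $w'\cdot x$ crosses $t_i$ at most twice. By rotation invariance, it does so on a given arc of length $\vartheta$ with probability at most $\vartheta/\pi\le1/N$. Thus the band-wise constant $\one\{z_b\ge t_i\}$ differs from $f_i$ with probability at most $2/N$. By \eqref{eq:levels}, $\bar m(w)\le\eta_0$.
\end{proof}

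\subsection{The Spectral Subroutine}\label{sec:spec}

Let $c\in(0,1)$ be the constant of Lemma~\ref{lem:align} below, and set
\[
r=\lceil4/c^2\rceil,\qquad \rho=\frac{c}{2\sqrt r},\qquad \xi=\frac{c^2\alpha^2}{8N^2},\qquad n=\widetilde O(d^{k/2}N^4),
\]
with a sufficiently large polylogarithmic factor in $n$. Every call uses fresh samples.

\begin{algorithm}[h]
\caption{Spectral Direction}\label{alg:spec}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a unit vector $w$.
\STATE From $n$ samples, estimate each $m_{b,i}=N\min_a\Pr[\ell_i=a,\ w\cdot x\in I_b]$ by its empirical version $\widehat m_{b,i}$.
\STATE Pick a cell $(b,i)$ with probability proportional to $\widehat m_{b,i}+\alpha/(2N)$. Pick $j\in[k]$ uniformly.
\STATE Draw $4Nn$ samples and keep the first $2n$ with $w\cdot x\in I_b$. If there are fewer, return $0$.
\STATE Let $\widehat A_1,\widehat A_2$ be the averages of $\ell_iH_j(x^\perp)$ over the two halves, with $H_j$ taken on $w^\perp$.
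\STATE Form $\widehat M=(\widehat A_1\widehat A_2^\top+\widehat A_2\widehat A_1^\top)/2$, an operator on $w^\perp$.
\STATE \textbf{Return} one of its top $\min\{r,d-1\}$ orthonormal eigenvectors, chosen uniformly, with a random sign.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Spectral Alignment]\label{prop:spec}
Suppose that $w$ is not good and that its angle $\vartheta$ with $w^*$ is at most $\pi/2$. With probability at least $c_1=\alpha/(128kr)$, Algorithm~\ref{alg:spec} returns a unit vector $q\perp w$ with $q\cdot w^*\ge\rho\sin\vartheta$.
\end{proposition}

\subsubsection{Technical Machinery}

The first lemma is the only place where the algorithm's analysis uses admissibility.

\begin{lemma}[Alignment in a Cell]\label{lem:align}
There is $c=c(k,C,\alpha)\in(0,1)$ with the following property. Let $x$ be a standard Gaussian vector, let $\ell\in\{0,1\}$ be jointly distributed with it, and let $v$ be a unit vector. Put $m=\min_a\Pr[\ell=a]$, $\eta=\Pr[\ell\ne\one\{v\cdot x\ge s\}]$ and $A_j=\E[\ell H_j(x)]$. If $m>0$ and $m\ge(1+\alpha)(C\eta+\beta)$, then for some $j\in[k]$,
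\[
|\langle A_j,v^{\otimes j}\rangle|\ge c\,\max\{\|A_j\|_F,\ m\}.
\]
\end{lemma}

\begin{proof}
Replacing $(\ell,v,s)$ by $(1-\ell,-v,-s)$ if needed, assume $m=\Pr[\ell=1]$. Let $g(u)=\Pr[\ell=1\mid v\cdot x=u]$. Then $m=m(g)$, $\eta=\eta(g,s)$ and $\langle A_j,v^{\otimes j}\rangle=\E[gh_j]$. The hypothesis gives
\begin{equation}\label{eq:slack}
m-\eta\ \ge\ m-C\eta-\beta\ \ge\ \alpha m/2 .
\end{equation}
Let $\Lambda=2+\ln(1/m)$. Choose $m_0=m_0(\alpha)>0$ so small that $m\le m_0$ implies $\alpha\Lambda\ge7$ and $\tail(\sqrt\Lambda)\ge2m$. This is possible because $\tail(\sqrt\Lambda)=m^{1/2+o(1)}$.

\emph{Case $m\le m_0$.} Since $\tail(s)\le m+\eta\le2m$, we have $s\ge\sqrt\Lambda$. Also $\E[g\one\{u\ge s\}]\ge m-\eta\ge\alpha m/2$. Therefore
\[
\E[gh_2]=\frac{\E[gu^2]-m}{\sqrt2}\ge\frac{\alpha m\Lambda/2-m}{\sqrt2}\ge\frac{\alpha m\Lambda}4 .
\]
For $\|S\|_F=1$, H\"older's inequality, Fact~\ref{fact:hyp} and \eqref{eq:herm} give $\E[\ell\langle H_2,S\rangle]\le m^{1-1/\Lambda}\Lambda\le em\Lambda$. So $\max\{\|A_2\|_F,m\}\le em\Lambda$, and $j=2$ works with $c=\alpha/(4e)$.

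\emph{Case $m>m_0$.} Fix bounded functions $\psi_1,\dots,\psi_k$ with $\E[\psi_ih_j]=\one\{i=j\}$ for $i,j\in[k]$. Suitable polynomials restricted to $[-1,1]$ have this property. Let $\psi=\sum_j\E[gh_j]\psi_j$ and $\tau=\|\psi\|_\infty$. The function
\[
g'=\frac{g-\psi+\tau}{1+2\tau}
\]
takes values in $[0,1]$, is $k$-flat, and satisfies $|g'-g|\le2\tau$. Admissibility gives $m-2\tau\le C(\eta+2\tau)+\beta$. By \eqref{eq:slack}, $\tau\ge\alpha m_0/(4+4C)$. Since $\tau\le\max_j|\E[gh_j]|\cdot\sum_j\|\psi_j\|_\infty$, some $|\E[gh_j]|$ is at least a positive constant. Finally, $m\le1$, and $\|A_j\|_F\le1$ by \eqref{eq:herm}.
\end{proof}

The second lemma is proved in Appendix~\ref{app}.

\begin{lemma}[Estimating the Unfolding]\label{lem:est}
Let $x\sim\cN(0,I_d)$, $\ell\in\{0,1\}$, $j\in[k]$ and $A=\E[\ell H_j(x)]$. Let $\widehat A_1,\widehat A_2$ be independent empirical versions of $A$, each from $n\ge\max\{d,3\}$ samples. Then
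\[
\E\,\|\widehat A_1\widehat A_2^\top-AA^\top\|^2=O\big((\log n)^{2k+4}\,(d/n+d^k/n^2)\big).
\]
\end{lemma}

\subsubsection{Proof of Proposition~\ref{prop:spec}}

By Lemma~\ref{lem:disc}(2) we have $\vartheta>0$, so part 3 of that lemma applies. Call a cell \emph{informative} if
\[
m_{b,i}\ge(1+\alpha)(C\eta_{b,i}+\beta)\qquad\text{and}\qquad m_{b,i}\ge\alpha/N .
\]
Since $w$ is not good, $\bar m=\bar m(w)>(1+3\alpha)(C\eta_0+\beta)\ge4/N$. Cells failing the first condition contribute at most $\frac{1+\alpha}{1+3\alpha}\bar m\le(1-\alpha/2)\bar m$ to $\bar m$. Cells failing the second contribute at most $\alpha\bar m/4$. So informative cells contribute at least $\alpha\bar m/4$.

By Hoeffding's inequality, with probability at least $1/2$ every $\widehat m_{b,i}$ is within $\alpha/(2N)$ of $m_{b,i}$. The sampling weights then lie in $[m_{b,i},m_{b,i}+\alpha/N]$ and have average at most $2\bar m$. Hence the chosen cell is informative with probability at least $\alpha/8$.

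With probability at least $1/k$, the degree $j$ is one given by Lemma~\ref{lem:align} for this cell. Writing $A=A_j$, we then have
\[
\lambda:=v^\top AA^\top v\ \ge\ \langle A,v^{\otimes j}\rangle^2\ \ge\ \max\{c^2\|A\|_F^2,\ 8\xi\}.
\]
By Chebyshev's inequality, enough samples fall in the band with probability at least $1/2$. Given this, Lemma~\ref{lem:est} and Markov's inequality show that $\|\widehat M-AA^\top\|\le\xi\le\lambda/8$ with probability at least $1/2$.

On these events $v^\top\widehat Mv\ge7\lambda/8$. By Weyl's inequality, all eigenvalues of $\widehat M$ are at most $2\lambda/c^2$, and those after the first $r$ are at most $\|A\|_F^2/r+\xi\le3\lambda/8$. The projection of $v$ on the top eigenvectors therefore has squared norm at least $(\lambda/2)/(2\lambda/c^2)=c^2/4$. So one of them, with the right sign, has $q\cdot v\ge\rho$. It is returned with probability at least $1/(2r)$, and $q\cdot w^*=(q\cdot v)\sin\vartheta$. The product of these probabilities is $c_1$. \qed

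\subsection{Proof of Theorem~\ref{thm:alg}}\label{sec:proof}

Consider one run. Let $\mathcal E_t$ be the event that one of $w_0,\dots,w_t$ is good or that $\|w_t-w^*\|\le\Delta_t$. The random sign of $w_0$ gives $\Pr[\mathcal E_0]\ge1/2$. We claim that $\mathcal E_{t+1}$ has probability at least $c_1/2$ given any history in $\mathcal E_t$.

This is clear if a good vector has already appeared. If $\|w_t-w^*\|\le\Delta_{t+1}$, the choice $q=0$ suffices. Otherwise $\Delta_{t+1}<\|w_t-w^*\|\le\Delta_t\le\sqrt2$. The angle $\vartheta$ between $w_t$ and $w^*$ is then at most $\pi/2$, and
\[
\sin\vartheta\ge\|w_t-w^*\|/\sqrt2\ge\Delta_t/2 .
\]
By Proposition~\ref{prop:spec}, with probability at least $c_1/2$ we get a unit $q\perp w_t$ with $q\cdot w^*\ge\rho\Delta_t/2$. Normalizing $w_t+(\rho\Delta_t/2)q$ projects it on the unit ball, which cannot increase its distance from $w^*$. Hence
\[
\|w_{t+1}-w^*\|^2\le\Delta_t^2+\frac{\rho^2\Delta_t^2}4-\rho\Delta_t\,(q\cdot w^*)\le\Delta_{t+1}^2 ,
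\]
which proves the claim.

Since $\Delta_T\le1/N$, Lemma~\ref{lem:disc}(2) shows that a run visits a good vector with probability at least $\frac12(c_1/2)^T$. So $W$ contains a good vector with probability at least $1-e^{-5}$.

As $T=O(\log N)$, we have $|W|=\poly(N)$. The final class has at most $|W|(N+1)^N$ members. Thus $\poly(N)$ samples estimate all their losses to within $1/N$, with probability $0.99$. For each $w$, an empirical minimizer takes a median of the observed $\bar y$ in each band, and this can be chosen binary when the labels are. By Lemma~\ref{lem:disc}(1), the output satisfies
\[
\cL(h)\le(1+3\alpha)(C\eta_0+\beta)+\frac3N\le(1+3\alpha)(C\cdot\opt+\beta)+\frac{19C}N .
\]
There are $\poly(N)$ calls to Algorithm~\ref{alg:spec}. Each uses $O(Nn)$ samples and $\poly(d^k,N)$ time. \qed

\section{Evaluating the Constants}

This section proves Theorem~\ref{thm:values}. By $L_1$--$L_\infty$ duality, there is $Y:\R\to[-1,1]$ orthogonal to all polynomials of degree at most $k$, with $\E[Y(u)\sign(u)]=\delta_k$. Then $g=(1+Y)/2$ is $k$-flat, with $m(g)=1/2$ and $\eta(g,0)=(1-\delta_k)/2$. Hence
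\[
\beta_k\ge\delta_k/2,\qquad C_k\ge1/(1-\delta_k).
\]
It remains to prove the upper bounds.

\subsection{Moving the Threshold}

The next lemma stops a Brownian motion at a square-root boundary, a classical device \cite{She67}.

\begin{lemma}[Random Rescaling]\label{lem:scale}
Let $0\le s'\le s<\infty$. There is a random variable $R$, independent of $u$, with $0<|R|\le1$ and $\Pr[R>0]\ge1/2$, such that $R(u-s)$ has the same law as $u-s'$.
\end{lemma}

\begin{proof}
If $s'=s$, take $R=1$. Otherwise start a Brownian motion $B$ at $-s'$, and let $\tau$ be the first time $t$ with $|B_t|=s\sqrt{1-t}$. Since $|B_0|<s$ and $B_1\ne0$, we have $\tau<1$ almost surely. Put $R=-B_\tau/s$, so that $|R|=\sqrt{1-\tau}$. By the strong Markov property, $u=(B_1-B_\tau)/R$ is a standard Gaussian independent of $R$. Moreover, $R(u-s)=B_1\sim\cN(-s',1)$. Finally,
\[
\E[\sign R]\cdot\E[\sign(u-s)]=\E[\sign(u-s')]\le0 .
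\]
The second factor is negative, so $\E[\sign R]\ge0$.
\end{proof}

Let $P$ attain $\delta_k$. For $s\ge0$, take $R$ from Lemma~\ref{lem:scale} with $s'=0$ and define
\[
P_s(u)=\E_R\big[\sign(R)\,P(R(u-s))\big].
\]
For $s<0$ let $P_s(u)=-P_{-s}(-u)$. These polynomials have degree at most $k$, and Jensen's inequality gives
\begin{equation}\label{eq:shift}
\E\,|\sign(u-s)-P_s(u)|\le\delta_k\qquad\text{for all }s\in\R .
\end{equation}

\subsection{The Additive Constant}

For the rest of the section, fix a $k$-flat $g$ and $s\in\R$; infinite thresholds have $m(g)\le\eta(g,s)$ trivially. Write $m=m(g)$, $\eta=\eta(g,s)$ and $p=\tail(s)$. Replacing $(g(u),s)$ by $(1-g(-u),-s)$ if needed, assume $m=\E g\le1/2$. Then
\begin{equation}\label{eq:adv}
m-\eta=2\,\E[g\one\{u\ge s\}]-p=\E[(g-m)\sign(u-s)]-(1-2m)p .
\end{equation}
Let $\delta$ be the $L_1$ distance from $\sign(u-s)$ to the polynomials of degree at most $k$. We have $\delta\le\delta_k$ by \eqref{eq:shift}, and $\delta\le2p$ by using the constant $-1$. The function $g-m$ is orthogonal to these polynomials, and $|g-m|\le1-m$. So
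\begin{equation}\label{eq:adv2}
m-\eta\le(1-m)\delta-(1-2m)p .
\end{equation}
Since $p\ge\delta/2$, the right side is at most $\delta/2\le\delta_k/2$. This proves $\beta_k=\delta_k/2$ for every $k$.

\subsection{The Ratio for Large $k$}

To prove $C_k\le1/(1-\delta_k)$, we may assume $m>0$ and must show
\begin{equation}\label{eq:goal}
m-\eta\le\delta_k\,m .
\end{equation}
By \eqref{eq:adv2}, \emph{inequality \eqref{eq:goal} holds whenever $p\ge\delta_k$}. For large $k$ this covers all $s\le3$.

Let $s>3$, and take $R$ from Lemma~\ref{lem:scale} with $s'=3$. Let $V$ have density $g\varphi/m$ and be independent of $R$. By flatness, its first $k$ moments are Gaussian. Define
\[
U=3+R(V-s)\ \text{ if }R>0,\qquad U=3+R(u-s)\ \text{ if }R<0 .
\]
Conditioning on $R$ shows that $U$ has the same first $k$ moments as $3+R(u-s)\sim\cN(0,1)$. It also shows that
\[
\Pr[U\ge3]-\tail(3)=\Pr[R>0]\,\big(\Pr[V\ge s]-p\big).
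\]
Hence \eqref{eq:adv} and Fact~\ref{fact:cms} give
\[
m-\eta\le2m\big(\Pr[V\ge s]-p\big)\le\frac{4m}{K_{\lfloor k/2\rfloor}(3)} .
\]
By \eqref{eq:K} and Fact~\ref{fact:ganz}, the right side is $(8e^{-9/2}+o(1))\,\delta_km$, where the $o(1)$ depends only on $k$. As $8e^{-9/2}<1$, this proves \eqref{eq:goal} for all large $k$.

\subsection{The Ratio for $k\le4$}

\paragraph{The optimal polynomials}
Suppose $\deg P\le k$ and $Y=\sign(\sign(u)-P(u))$ is orthogonal to all polynomials of degree at most $k$. Then $P$ is optimal and $\delta_k=\E[Y\sign(u)]$, because every $P'$ of degree at most $k$ has
\[
\E|\sign-P'|\ge\E[Y(\sign-P')]=\E[Y\sign]=\E|\sign-P| .
\]

For $k=2$, take $P(u)=u/a_0$ with $a_0=\sqrt{2\ln2}$. Then $Y$ is odd and $\E[Yu]=2\varphi(0)-4\varphi(a_0)=0$. So
\[
1-\delta_2=4\tail(a_0)\approx0.47806 .
\]

For $k\in\{3,4\}$, let $0<a_1<a_2$ solve
\[
e^{-a_1^2/2}-e^{-a_2^2/2}=\tfrac12,\qquad a_1^2e^{-a_1^2/2}=a_2^2e^{-a_2^2/2}.
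\]
Eliminate $a_2$ using the first equation. The left side of the second minus its right side is about $-0.0011$ at $a_1^2=0.870$ and about $0.0009$ at $a_1^2=0.872$. So there is a solution with $a_1\in(0.932,0.934)$ and $a_2\in(1.957,1.960)$; numerically, $a_1\approx0.93333$ and $a_2\approx1.95855$. Take
\[
P(u)=b_1u-b_3u^3,\qquad b_3=\frac1{a_1a_2(a_1+a_2)},\qquad b_1=(a_1^2+a_1a_2+a_2^2)\,b_3 .
\]
Then $1-P(u)=b_3(u-a_1)(u-a_2)(u+a_1+a_2)$. So $Y$ is odd, and on $(0,\infty)$ it is negative exactly on $(a_1,a_2)$. The two equations say that $\E[Yu]=\E[Yu^3]=0$. Hence
\[
1-\delta_3=1-\delta_4=4\big(\tail(a_1)-\tail(a_2)\big)\in(0.599,0.603),
\]
with numerical value about $0.6010$. Since $4$-flat functions are $3$-flat, it suffices to prove \eqref{eq:goal} for $k=2,3$. Set $s_0=1/2$ for $k=2$ and $s_0=1$ for $k=3$. If $s<-s_0$, then $p>0.69>\delta_k$ and we are done. Two ranges remain.

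\paragraph{Central thresholds, $|s|\le s_0$}
By \eqref{eq:shift} and flatness,
\[
1-2\eta=\E[(2g-1)\sign(u-s)]\le\delta_k+(1-2m)\,|\E P_s| .
\]
So \eqref{eq:goal} follows from $|\E P_s|\le1-\delta_k$, which by symmetry we need only check for $0\le s\le s_0$.

For $k=2$, we have $|\E P_s|=s\,\E|R|/a_0<0.43<1-\delta_2$.

For $k=3$, Lemma~\ref{lem:scale} gives $\E|R|^j=\E|u|^j/\E|s-u|^j$. Therefore
\[
-\E P_s=\sqrt{2/\pi}\,(b_1\lambda_1-2b_3\lambda_3),\qquad\text{where }\lambda_j=\frac{\E(s-u)^j}{\E|s-u|^j}.
\]
Given $|s-u|=t$, the mean of $\sign(s-u)$ is $\tanh(st)$, which is nondecreasing in $t$. For odd $j$, $\lambda_j$ is its average under the law of $t$ reweighted by $t^j$. Thus $0\le\lambda_1\le\lambda_3\le1$. By convexity, $\lambda_1=1/\E|1-u/s|$ is nondecreasing in $s$, and it is less than $0.858$ at $s=1$. The bounds on $a_1,a_2$ now give
\[
-0.31<-2b_3\sqrt{2/\pi}\le-\E P_s\le\sqrt{2/\pi}\,(b_1-2b_3)\lambda_1<0.69\cdot0.858<0.599<1-\delta_3 .
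\]

\paragraph{Tail thresholds, $s>s_0$}
Let $\omega(u)=\kappa(1+u)^2$, with $\kappa=1/4$ for $k=2$ and $\kappa=1/6$ for $k=3$. In both cases $2\kappa\le\delta_k$. Flatness gives $\E[g\omega]=2\kappa m$. Using \eqref{eq:adv}, $\omega\ge0$ and $0\le g\le1$,
\[
m-\eta=2\kappa m+\E\big[g\,(2\cdot\one\{u\ge s\}-\omega)\big]-p
\le2\kappa m+p\big(1-\E[\min\{\omega,2\}\mid u\ge s]\big).
\]
The conditional expectation is nondecreasing for $s\ge0$, so it suffices to show that it is at least $1$ at $s_0$. If $t>s_0$ and $\omega(t)\le2$, Jensen's inequality bounds it below by $\omega(z)$, where
\[
z=\E[\min\{u,t\}\mid u\ge s_0]=s_0+\frac{\big(\varphi(s_0)-s_0\tail(s_0)\big)-\big(\varphi(t)-t\tail(t)\big)}{\tail(s_0)} .
\]
For $k=2$, the choice $t=1.8$ gives $z>1.09$. For $k=3$, the choice $t=2$ gives $z>1.47>\sqrt6-1$. In both cases $\omega(z)>1$. This completes the proof of Theorem~\ref{thm:values}. \qed

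\section{Matching Lower Bounds}

An SQ algorithm with sample parameter $n$ accesses $\D$ through the oracle $\mathrm{VSTAT}(n)$ \cite{FGRVX17}. Given a $[0,1]$-valued function of $(x,y)$ with mean $p$, the oracle returns $p$ up to error $\max\{1/n,\sqrt{p(1-p)/n}\}$. The arguments below are standard \cite{DKS17,DKPZ21,DPLB24}. We include them because we need the exact exponent.

\begin{theorem}\label{thm:lb}
Suppose $(C,\beta)$ is not $k$-admissible. There is $\eps>0$ such that the following holds for every $\zeta\in(0,1)$, all large $d$, and $n=\lfloor d^{(k+1)/2-\zeta}\rfloor$.
\begin{enumerate}
\item Any algorithm that solves Problem~\ref{prob} for binary labels with probability $2/3$, using $\mathrm{VSTAT}(n)$, makes $\exp(d^{\Omega(1)})$ queries.
\item There are a distribution $\D_0$ and a randomly drawn distribution $\D_v$ that any learner for Problem~\ref{prob} distinguishes, using $O(1)$ further samples. Yet every polynomial $F$ of degree at most $d^{\zeta/(k+1)}$ in $n$ samples satisfies
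\[
\big|\E_v\E_{\D_v^n}F-\E_{\D_0^n}F\big|\le o(1)\sqrt{\mathrm{Var}_{\D_0^n}F}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take a $k$-flat $g$ and a threshold $s$ with $2\eps:=m(g)-C\eta(g,s)-\beta>0$, and let $\nu=\E g\in(0,1)$. Under $\D_v$, for a unit vector $v$, let $y$ be Bernoulli with mean $g(v\cdot x)$. Under $\D_0$, let it be Bernoulli with mean $\nu$, independently of $x$.

Every hypothesis has loss at least $m(g)$ under $\D_0$. Under $\D_v$ we have $\opt\le\eta(g,s)$, so a successful learner has loss at most $m(g)-\eps$. Estimating the loss of its output therefore distinguishes the two cases.

The density of $\D_v$ relative to $\D_0$ is $1+\chi_v$, where
\[
\chi_v(x,y)=\frac{(y-\nu)(g(v\cdot x)-\nu)}{\nu(1-\nu)} .
\]
Since $g$ is $k$-flat and $\mathrm{Var}\,g\le\nu(1-\nu)$, in $L_2(\D_0)$ we have
\begin{equation}\label{eq:corr}
|\langle\chi_v,\chi_{v'}\rangle|=\frac1{\nu(1-\nu)}\Big|\sum_{j>k}\E[gh_j]^2\,(v\cdot v')^j\Big|\le|v\cdot v'|^{k+1}.
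\end{equation}
Put $D=d^{\zeta/(k+1)}$, so that $n(D/d)^{(k+1)/2}\le d^{-\zeta/2}$.

\emph{Part 1.} Random unit vectors and a union bound give a set $\mathcal V$ of $e^{\Omega(D)}$ unit vectors with pairwise $|v\cdot v'|\le\sqrt{D/d}$. For these, \eqref{eq:corr} is at most $1/(4n)$. Consider a query $\psi$ with means $p_0$ under $\D_0$ and $p_v$ under $\D_v$. Let $S$ be the set of $v\in\mathcal V$ for which $p_0$ is not a valid answer. For $v\in S$, the gap $t=|p_v-p_0|=|\langle\psi-p_0,\chi_v\rangle|$ satisfies
\[
\|\psi-p_0\|_{L_2(\D_0)}^2\le p_0(1-p_0)\le p_v(1-p_v)+t\le2nt^2 .
\]
Sum over $S$ with suitable signs and apply Cauchy--Schwarz. This gives
\[
\frac{|S|^2}{2n}\le\Big\|\sum_{v\in S}\pm\chi_v\Big\|_{L_2(\D_0)}^2\le|S|+\frac{|S|^2}{4n},
\]
so $|S|\le4n$.

Now fix the coins of an algorithm making $Q$ queries, and answer each query by its mean under $\D_0$. Treat the loss $|h(x)-y|$ of the output as one more query. For all but $4n(Q+1)$ vectors $v\in\mathcal V$, all these answers are valid for $\D_v$. For such $v$ the loss is at least $m(g)-n^{-1/2}>m(g)-\eps$, so the algorithm fails. Averaging over the coins and over $v$ gives $4n(Q+1)\ge\frac23|\mathcal V|$.

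\emph{Part 2.} Let $v,v'$ be independent and uniform on the sphere. The likelihood ratio of $n$ samples is $\sum_{S\subseteq[n]}\E_v\prod_{i\in S}\chi_v(x_i,y_i)$, a sum of orthogonal terms. A term with $|S|(k+1)>D$ is orthogonal to all polynomials of degree at most $D$. We use \eqref{eq:corr} and the bound $\E|v\cdot v'|^q\le(q/d)^{q/2}$ for $q\ge2$. The remaining terms with $S\ne\emptyset$ then have total squared norm at most
\[
\sum_{1\le i\le D/(k+1)}\binom ni\,\E|v\cdot v'|^{i(k+1)}\le\sum_{i\ge1}\big(n(D/d)^{(k+1)/2}\big)^i=o(1).
\]
Cauchy--Schwarz completes the proof.
\end{proof}

\section{Conclusions and Future Directions}

For Gaussian halfspaces, and for monotone SIMs under the absolute loss, one moment problem on the line governs both our algorithm and the SQ and low-degree lower bounds at every polynomial sample size. We conjecture that $C_k=1/(1-\delta_k)$ for all $k\ge2$. It would also be useful to attain the same trade-off with a proper learner, and with a dependence on $1/\eps$ whose degree does not grow as $\alpha\to0$.

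\appendix
\section{Proof of Lemma~\ref{lem:est}}\label{app}

\begin{fact}[\cite{Tro16}]\label{fact:tropp}
Let $S_1,\dots,S_n$ be i.i.d.\ centered $d_1\times d_2$ random matrices, and let $\gamma=4(1+2\lceil\log(d_1+d_2)\rceil)$. Then
\[
\E\Big\|\sum_iS_i\Big\|^2\le2\gamma n\max\{\|\E S_1S_1^\top\|,\|\E S_1^\top S_1\|\}+2\gamma^2\,\E\max_i\|S_i\|^2 .
\]
\end{fact}

Write $H=H_j(x)$ and $Z_a=\widehat A_a-A$ for $a=1,2$. Fix a matrix $B$ with $d^{j-1}$ columns and at most $d^k$ rows. Then $Z_1B^\top=\frac1n\sum_iS_i$, where $S_i=(\ell_iH_j(x_i)-A)B^\top$ and $(x_i,\ell_i)$ are the samples. For unit vectors $z,z'$, applying \eqref{eq:herm} to each coordinate gives
\[
\E\|BH^\top z\|^2\le\|B\|_F^2,\qquad \E\|HB^\top z'\|^2\le d\|B\|^2 .
\]
These bound $\|\E S_1S_1^\top\|$ and $\|\E S_1^\top S_1\|$, because $|\ell|\le1$ and centering only reduces second moments.

The variable $X=\|HB^\top\|_F^2$ is a sum of squares of polynomials of degree $j$, and $\E X\le d\|B\|_F^2$. Fact~\ref{fact:hyp} gives $\|X\|_{L_q}\le(2q)^j\,\E X$ for $q\ge1$. The maximum of $n$ copies of $X$ has mean at most $n^{1/q}\|X\|_{L_q}$, and $\|AB^\top\|_F^2\le\E X$. Taking $q=\ln n$ yields $\E\max_i\|S_i\|^2=O((\log n)^kd\|B\|_F^2)$. Since $d\le n$, Fact~\ref{fact:tropp} implies
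\begin{equation}\label{eq:ZB}
\E\|Z_1B^\top\|^2\le\frac Ln\big(\|B\|_F^2+d\|B\|^2\big),\qquad L=O\big((\log n)^{k+2}\big),
\end{equation}
and the same bound holds for $Z_2$.

Now decompose
\[
\widehat A_1\widehat A_2^\top-AA^\top=Z_1A^\top+AZ_2^\top+Z_1Z_2^\top .
\]
As $\|A\|_F\le1$, the first two terms have expected squared norm at most $2Ld/n$ each. For the third, \eqref{eq:herm} gives $\E\|Z_2\|_F^2\le d^j/n$, and \eqref{eq:ZB} with $B=I$ gives $\E\|Z_2\|^2\le L(d^{j-1}+d)/n$. Conditioning on $Z_2$ and applying \eqref{eq:ZB} with $B=Z_2$, we obtain
\[
\E\|Z_1Z_2^\top\|^2=O\big(L^2(d^j+d^2)/n^2\big).
\]
The lemma follows from $j\le k$ and $d^2/n^2\le d/n$. \qed

\end{document}
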